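\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\lr}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\view}{view}

\title{Introspective Intensional Groups on\\ Impure Immediate Snapshot Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Yang's term-modal language for impure simplicial complexes, open formulas define groups of agents. The empty group and the group of all living agents have negatively introspective distributed knowledge, and Yang leaves open whether any interesting group does. We determine exactly how far from these two a group with negative introspection can stay, on the iterated immediate snapshot complexes in which $n$ out of at least $2n-1$ agents are alive and the number of rounds may be chosen freely. For $1\le d\le n/2$, such a group can always contain at least $d$ living agents and omit at least $d$ of them if and only if none of $n-d+1,\dots,n$ is a prime power. The lower bound holds already for positive introspection. On the same complexes, a positively introspective group that is never empty must sometimes have at least $(1/4-o(1))n$ members. Our construction also gives a wait-free protocol that selects between $1$ and $k$ of $n$ agents whenever $1\le k<n$ and no prime power lies in $(k,n]$. Its case $k=n-1$ is the weak symmetry breaking theorem of Casta\~neda and Rajsbaum.
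\end{abstract}

\section{Introduction}\label{sec.intro}

\emph{Intensional groups} are given by a description, such as ``the agents who received the message'', so their membership may vary from one state to another.\footnote{See \cite{GH} for their introduction into epistemic logic, and \cite{BCR,BS} for recent treatments.} Yang \cite{Yang} studies them on impure simplicial complexes, where the set of living agents varies as well. In Yang's language, every formula $\phi(x)$ describes a group, and $\K_\phi\alpha$ says that the present members of this group have distributed knowledge of $\alpha$.

A group need not know who belongs to it, so both introspection principles can fail:
\[
(\mathtt{PI})\quad \K_\phi\alpha\to\K_\phi\K_\phi\alpha
\qquad\qquad
(\mathtt{NI})\quad \neg\K_\phi\alpha\to\K_\phi\neg\K_\phi\alpha .
\]
Yang proves $\mathtt{PI}$ for groups described by local properties of agents. For $\mathtt{NI}$, the only examples in \cite{Yang} are groups which, in each model, are always empty or always contain all living agents. Whether there is an interesting example is left open.

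To make the question quantitative, say that a group has \emph{margin $d$} on a model if, at every facet, at least $d$ living agents belong to it and at least $d$ do not. Yang's examples have no positive margin. We measure margins on the standard model of wait-free computation, iterated immediate snapshot \cite{BG,HKR}, which is also a basic example in simplicial epistemic logic \cite{GLR}. Exactly $n$ agents are alive, but initially they do not know which ones. For example, if two of $a,b,c$ are alive and they communicate once, we get the following complex, where subscripts list the agents that have been seen.

\begin{center}
\begin{tikzpicture}
\foreach \i in {0,...,8}
  \draw[thick] ({90+40*\i}:1.6) -- ({130+40*\i}:1.6);
\foreach \lab [count=\i from 0] in {a_{a},b_{ab},a_{ab},b_{b},c_{bc},b_{bc},c_{c},a_{ac},c_{ac}}
  \node[circle,draw,fill=white,minimum size=7mm,inner sep=0pt] at ({90+40*\i}:1.6) {\small$\lab$};
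\end{tikzpicture}
\end{center}

A group of margin $1$ chooses one endpoint of each edge. Introspection forces a vertex chosen in one of its edges to be chosen in the other. The nine edges would then be grouped into pairs, which is impossible.

With more living agents, such obstructions sometimes disappear. Suppose that there are at least $2n-1$ agents in all, and that any fixed number of rounds is allowed. Our main result, Theorem~\ref{thm.main}, says that the best margin compatible with introspection is exactly
\[
n-(\text{the largest prime power}\le n).
\]
The value is the same for $\mathtt{PI}$ and for $\mathtt{NI}$. It is attained by a formula for which both principles are valid on \emph{all} simplicial models, so we obtain examples of the kind Yang asks for, with arbitrarily large margins.

The closest earlier work concerns \emph{weak symmetry breaking}, the task in which each of $n$ agents declares itself a winner or a loser and both outcomes must occur. Casta\~neda and Rajsbaum \cite{CR10,CR12} proved that it is wait-free solvable exactly when $n$ is not a prime power. See \cite{Ko15} for protocols with few rounds, and \cite{WF26} for a recent proof through continuous maps. Their protocol, together with our Lemma~\ref{lem.group}, suffices for margin $1$.

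We go beyond this in both directions. For larger margins, we solve the harder task of selecting at least one and at most $k$ winners, whenever there is no prime power in $(k,n]$. This is one of the generalized symmetry breaking tasks of \cite{IRR}, and we know of no earlier solution with $k\le n-2$. Our lower bound applies to groups whose membership no single agent can determine, and it covers sums of prime powers. This gives a linear lower bound on the size of non-empty introspective groups for all large $n$.

Two ideas in the proofs are borrowed. The lower bound counts executions with signs, as Attiya and Paz \cite{AP} do, using the flips studied in \cite{Ko15}. The construction combines non-symmetric solutions by means of coprime binomial coefficients. This is in the spirit of \"Ozaydin's transfer argument \cite{Oz}, and of \cite{CR12,AK}. In those works, the space of permitted outputs has the homotopy type of a sphere. For us it is a lower skeleton of a simplex, and we deal with its higher obstructions by multiplying homotopies in a free topological group.

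Section~\ref{sec.lang} recalls the language and defines the models. Section~\ref{sec.intros} turns the introspection principles into conditions on faces. Section~\ref{sec.lower} gives the lower bound, and Section~\ref{sec.upper} gives the construction and the main theorem. Section~\ref{sec.con} lists some remaining questions. The three longer proofs are in Appendix~\ref{sec.app}.

\section{Language, Semantics and Protocol Models}\label{sec.lang}

We begin with the notions we need from \cite{Yang}. Fix a finite set $\A$ of agents, with an arbitrary linear order, and an integer $n$ with $2\le n<|\A|$. A \emph{prime power} is a number $p^e$ with $p$ prime and $e\ge1$.

\begin{definition}[Language and Semantics]
Formulas are generated by
\[
\phi::=p_x\mid\top\mid\neg\phi\mid(\phi\wedge\phi)\mid[x:=a]\phi\mid\K_X\alpha ,
\]
where $p$ is a predicate, $a\in\A$, $X$ is a finite set of variables, and $\alpha$ is a sentence. The operator $[x:=a]$ binds $x$, and its dual is written $\lr{x:=a}$. Let $\LL_x$ be the set of formulas with no free variable other than $x$.

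A \emph{simplicial model} is a simplicial complex with a coloring $\chi$ of its vertices by agents, injective on each face, and a labeling of its vertices by predicates. For a face $F$ and $B\subseteq\A$, let $F|B=\{v\in F\mid\chi(v)\in B\}$. Formulas are evaluated at a facet $F$, under an assignment $\sigma$ sending their free variables into $\chi[F]$:
\begin{center}
\begin{tabular}{lcl}
$F,\sigma\Vdash p_x$ & iff & the vertex of $F$ with color $\sigma(x)$ is labeled $p$;\\
$F,\sigma\Vdash[x:=a]\phi$ & iff & $a\notin\chi[F]$ or $F,\sigma[x\mapsto a]\Vdash\phi$;\\
$F,\sigma\Vdash\K_X\alpha$ & iff & $G\Vdash\alpha$ for every facet $G\supseteq F|\sigma[X]$.
\end{tabular}
\end{center}
\end{definition}

For $B=\{b_1,\dots,b_j\}\subseteq\A$, we abbreviate $[x_1:=b_1]\cdots[x_j:=b_j]\K_{\{x_1,\dots,x_j\}}\alpha$ to $\K_B\alpha$.

\begin{definition}[Group]
A \emph{group} on a simplicial model is a function $\Gamma$ assigning to each facet $F$ a set $\Gamma(F)\subseteq\chi[F]$. We write $F_\Gamma$ for $F|\Gamma(F)$. The group has \emph{margin} $d$ if $d\le|\Gamma(F)|\le|F|-d$ for every facet $F$. A formula $\phi\in\LL_x$ \emph{defines} the group $\Gamma_\phi(F)=\{a\mid F\Vdash\lr{x:=a}\phi\}$.
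\end{definition}

As in \cite{Yang}, put
\[
\phi!(B)=\bigwedge_{a\in B}\lr{x:=a}\phi\wedge\bigwedge_{b\in\A\setminus B}[x:=b]\neg\phi,
\qquad
\K_\phi\alpha=\bigwedge_{B\subseteq\A}\bigl(\phi!(B)\to\K_B\alpha\bigr).
\]
Thus $\phi!(B)$ holds at $F$ iff $\Gamma_\phi(F)=B$, and $\K_\phi\alpha$ holds at $F$ iff $\alpha$ holds at all facets containing $F_{\Gamma_\phi}$. We say that $\phi$ \emph{satisfies} $\mathtt{PI}$ (resp.\ $\mathtt{NI}$) on a model if the principle is true at every facet, for every sentence $\alpha$. Since $\K_\phi$ is a normal operator with $\K_\phi\alpha\to\alpha$ valid, the usual derivation shows that $\mathtt{NI}$ implies $\mathtt{PI}$ on each model.

Next, we define the models on which margins will be measured.

\begin{definition}[Immediate Snapshot Model]
Let $r\ge1$. An \emph{execution} of $I\subseteq\A$ is a sequence of $r$ ordered partitions of $I$ into non-empty blocks, called \emph{rounds}. Let $\Ex(I)$ be the set of these executions; $\Ex(\emptyset)$ has one element. In a round, $a$ \emph{sees} $b$ if the block of $b$ is not later than that of $a$. Views are defined by
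\[
\view_0(a)=a,\qquad
\view_i(a)=\bigl(a,\{\view_{i-1}(b)\mid a\text{ sees }b\text{ in round }i\}\bigr).
\]
For $e\in\Ex(I)$, let $F_e=\{\view_r(a)\mid a\in I\}$. The model $\W^r_n$ has as facets the sets $F_e$ with $e\in\Ex(I)$ and $|I|=n$, and $\view_r(a)$ has color $a$.
\end{definition}

The labeling of $\W^r_n$ is arbitrary: our formulas use no predicates, and our lower bounds hold for every labeling. The model is impure in the sense of \cite{Yang}, since different facets have different living agents. A view records all earlier views of its owner, so $F_e$ determines $e$. If $|I|<n$, then $F_e$ is contained in a facet, obtained by adding further agents at the end of every round.

Call $a$ \emph{hidden} in $e$ if $\{a\}$ is the last block of every round. If $a$ is not hidden, the \emph{$a$-flip} of $e$ changes the last round whose final block is not $\{a\}$, as follows. If $\{a\}$ is a block, it is merged with the next block. Otherwise, $a$ is removed from its block and placed alone just before it. The $a$-flip is an involution and changes the total number of blocks by one. It preserves the views of all other agents, because none of them sees $a$ in a later round.

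\begin{lemma}\label{lem.ridge}
For every facet $F$ of $\W^r_n$ and $v\in F$, there is a facet $G$ with $F\cap G=F\setminus\{v\}$.
\end{lemma}

\begin{proof}
Let $F=F_e$ and $a=\chi(v)$. If $a$ is hidden in $e$, replace it by a dead agent. Otherwise, take the $a$-flip of $e$.
\end{proof}

\section{Introspection and Definability}\label{sec.intros}

The two principles correspond to the following conditions.

\begin{definition}
A group $\Gamma$ \emph{knows its members} if $F_\Gamma\subseteq G$ implies $\Gamma(F)\subseteq\Gamma(G)$, for all facets $F,G$. It \emph{knows its extension} if $F_\Gamma\subseteq G$ implies $\Gamma(F)=\Gamma(G)$.
\end{definition}

Intuitively, in the first case the members can jointly tell that they all belong to the group. In the second case, they can also tell that nobody else does.

A formula whose group knows its extension on one model can be made introspective on all models. For $\phi\in\LL_x$, let
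\[
\theta_\phi=\bigwedge_{B\subseteq\A}\bigl(\phi!(B)\to\K_B\,\phi!(B)\bigr),
\qquad
\phi^\circ=(\theta_\phi\to\phi).
\]

\begin{proposition}\label{prop.core}
The formula $\phi^\circ$ satisfies $\mathtt{PI}$ and $\mathtt{NI}$ on every simplicial model. On a model where $\Gamma_\phi$ knows its extension, $\phi^\circ$ and $\phi$ define the same group.
\end{proposition}

\begin{proof}
Let $\Gamma=\Gamma_{\phi^\circ}$, and suppose that $F_\Gamma\subseteq G$. If $\theta_\phi$ is false at $F$, then $F_\Gamma=F$, so $G=F$. If it is true at $F$, put $B=\Gamma(F)=\Gamma_\phi(F)$. Then $\phi!(B)$ holds at every facet containing $F|B=G|B$. Hence $\theta_\phi$ is true at $G$, and $\Gamma(G)=B$. Thus $F_\Gamma\subseteq G$ iff $F_\Gamma=G_\Gamma$. This is an equivalence relation, so both principles hold. Finally, if $\Gamma_\phi$ knows its extension, then $\theta_\phi$ is true everywhere.
\end{proof}

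On the immediate snapshot models, definability imposes no restriction (see Appendix~\ref{app.def} for the proof):

\begin{proposition}\label{prop.def}
On $\W^r_n$, every set of facets is defined by a sentence, and every group is defined by a formula of $\LL_x$. No predicates are needed.
\end{proposition}

In particular, without introspection one can define a group of margin $\lfloor n/2\rfloor$, or a group that always has exactly one member. The restrictions come from the next lemma.

\begin{lemma}\label{lem.pi}
If $\phi$ satisfies $\mathtt{PI}$ on $\W^r_n$, then $\Gamma_\phi$ knows its members.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_\phi$, and let $F_\Gamma\subseteq G$. Let $\alpha$ define the set of facets containing $F_\Gamma$. Then $\K_\phi\alpha$ holds at $F$, and so at $G$ by $\mathtt{PI}$. Hence every facet containing $G_\Gamma$ contains $F_\Gamma$. If there were $v\in F_\Gamma\setminus G_\Gamma$, Lemma~\ref{lem.ridge} applied to $G$ and $v$ would contradict this.
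\end{proof}

For a first example, let $\Gamma(F_e)$ be the first block of the last round of $e$. Its members see each other and nobody else in that round, so $\Gamma$ knows its extension. This group is never empty. However, it contains all living agents when the last round has a single block. The next section shows that this defect cannot always be removed.

\section{Lower Bounds for Introspective Groups}\label{sec.lower}

\begin{theorem}\label{thm.lower}
Let $|\A|\ge2n-1$ and $r,d\ge1$. Let $\Gamma$ be a group on $\W^r_n$ which knows its members and always has at least $d$ members. Suppose that
\[
n=i+q_1+\dots+q_s ,
\]
where $0\le i<d$, $s\ge1$, and $q_1,\dots,q_s$ are prime powers. Then $|\Gamma(F)|\ge\min_j q_j$ for some facet $F$.
\end{theorem}

The proof is in Appendix~\ref{app.lower}. The idea is to schedule the agents in batches of sizes $i,q_1,\dots,q_s$, so that no batch sees a later one. The first batch is too small to contain a face of the form $F_\Gamma$. If the group always has fewer than $q_j$ members, a count modulo the prime dividing $q_j$ shows that the batch of size $q_j$ can be added without creating such a face. In the end we reach a facet $F$ that does not contain $F_\Gamma$, which is absurd.

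Different batches may use different primes. This gives a bound for all large $n$.

\begin{corollary}\label{cor.linear}
For every $\varepsilon>0$, the following holds for all sufficiently large $n$, all $\A$ with $|\A|\ge2n-1$, and all $r$. If $\phi$ satisfies $\mathtt{PI}$ on $\W^r_n$ and its group is never empty, then this group has at least $(1/4-\varepsilon)n$ members at some facet. For odd $n$, it has at least $(1/3-\varepsilon)n$ members at some facet.
\end{corollary}

\begin{proof}
By \cite{MMS}, for any fixed $\vartheta>11/20$, every sufficiently large odd $m$ is a sum of three primes, each within $m^\vartheta$ of $m/3$. For odd $n$, take $m=n$. For even $n$, take $m=n-p$, where $p=(1/4+o(1))n$ is an odd prime given by the prime number theorem. Now apply Lemma~\ref{lem.pi} and Theorem~\ref{thm.lower} with $d=1$ and $i=0$.
\end{proof}

\section{Construction and the Optimal Margin}\label{sec.upper}

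Write $n=k+d$ with $k,d\ge1$. We first construct a protocol that selects between $1$ and $k$ winners, and then turn the winners into a group that knows its extension.

The protocol is read off from a continuous map. Let $[n]=\{1,\dots,n\}$, let $\supp\xi$ denote the set of non-zero coordinates of a vector $\xi$, and put
\[
H=\Bigl\{\xi\in[0,1]^n\Bigm|\sum_i\xi_i=d\Bigr\},\quad
\Delta=\Bigl\{y\in[0,1]^n\Bigm|\sum_i y_i=1\Bigr\},\quad
T=\{y\in\Delta\mid|\supp y|\le k\}.
\]
The symmetric group $\Sym_n$ acts on these spaces by permuting coordinates.

\begin{definition}[Order-Invariance]
A map $f$ from $H$ to a space with an $\Sym_n$-action is \emph{order-invariant} if $f(\pi\xi)=\pi f(\xi)$ whenever $\pi\in\Sym_n$ is increasing on $\supp\xi$.
\end{definition}

Intuitively, a point of $H$ is a fractional choice of $d$ early agents, and a point of $T$ is a fractional choice of at most $k$ winners. Order-invariance lets an agent compute its own share without knowing the names of the agents it has not heard of. The main step is the following (see Appendix~\ref{app.map} for the proof):

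\begin{proposition}\label{prop.map}
If there is no prime power in $(k,n]$, then there is a continuous order-invariant map $t:H\to T$ such that $\xi_i=1$ implies $t_i(\xi)=0$.
\end{proposition}

\begin{theorem}\label{thm.protocol}
If there is no prime power in $(k,n]$, then for some $r$ one can mark vertices of $\W^r_n$ as \emph{winning} so that every facet has between $1$ and $k$ winning vertices. Moreover, at least $d$ agents occur in each winning view, and the marking uses the names of agents only by comparing them.
\end{theorem}

\begin{proof}
Take $t$ from Proposition~\ref{prop.map}. For an $n$-element set $I\subseteq\A$, transport $t$ along the increasing bijection $[n]\to I$. This gives a map $t^I$ on the vectors in $[0,1]^{\A}$ with sum $d$ and support in $I$. By order-invariance,
\begin{equation}\label{eq.local}
t^I_a(\xi)=t^{I'}_a(\xi)\qquad\text{whenever }\{a\}\cup\supp\xi\subseteq I\cap I'.
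\end{equation}
Indeed, a bijection $I\to I'$ fixing $I\cap I'$ pointwise induces a permutation of $[n]$ that is increasing on the positions of $I\cap I'$. By uniform continuity, choose $\rho$ such that $\|\xi-\xi'\|_\infty\le(1-1/n)^\rho$ implies $\|t(\xi)-t(\xi')\|_\infty<1/(2k)$. Let $r=\rho+2$, and consider an execution of an $n$-element set $I$.

\emph{Rounds 1 and 2.} Call an agent \emph{early} if it sees fewer than $d$ agents in round 1. There are fewer than $d$ early agents, since the last of them sees all of them. An agent is \emph{active} if at least $d$ agents occur in its view after round 2, and \emph{retired} otherwise. Retired agents are early, and the agents in the last block of round 2 are active.

Each active $a$ forms a set $D_a$ of size $d$. It takes the early agents that it sees in round 2, and adds the least other agents occurring in its view. Every retired $b$ belongs to $D_a$. For if $a$ did not see $b$ in round 2, then $b$ would be in a later block, and every agent occurring in the view of $a$ would occur in that of $b$. Let $\xi^a$ be the indicator vector of $D_a$.

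\emph{The next $\rho$ rounds.} The active agents run the usual averaging protocol for approximate agreement: each replaces its vector by the average of the vectors of the active agents it sees. In each round, some active agent is seen by all active agents, and its vector has weight at least $1/n$ in every average. So the $\|\cdot\|_\infty$-diameter of the set of vectors is multiplied by at most $1-1/n$. All vectors keep sum $d$, support in $I$, and value $1$ at every retired agent.

\emph{Decision.} Agent $a$ wins iff it is active and its final vector satisfies $t^I_a(\xi^a)>1/(2k)$. By \eqref{eq.local}, this depends only on the view of $a$. By order-invariance, only the relative order of names matters.

Fix the final vector $\xi$ of some active agent. For every active $a$, we have $|t^I_a(\xi^a)-t^I_a(\xi)|<1/(2k)$. Hence every winner lies in $\supp t^I(\xi)$, so there are at most $k$ winners. Also, $t^I_a(\xi)\ge1/k$ for some $a\in I$. For this agent $\xi_a\ne1$, so it is active, and it wins.
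\end{proof}

The winners know that they have won, but they need not know that there are no further winners. One more round repairs this.

\begin{lemma}\label{lem.group}
Let $d\le k$. Suppose that every facet of $\W^r_n$ has between $1$ and $k$ winning vertices, and that at least $d$ agents occur in each winning view. Then $\W^{r+1}_n$ has a group of margin $d$ which knows its extension.
\end{lemma}

\begin{proof}
For a facet $F$ of $\W^{r+1}_n$, determine the winners from the first $r$ rounds. In round $r+1$, take the earliest block containing a winner, and let $B(F)$ be the set of winners in it. If $|B(F)|\ge d$, let $\Gamma(F)=B(F)$. Otherwise, obtain $\Gamma(F)$ by adding the least other agents occurring in the views in $F|B(F)$, until there are $d$ members. All these agents are alive, and $d\le|\Gamma(F)|\le k=n-d$.

Let $F_\Gamma\subseteq G$, and write $B=B(F)$. The agents in $B$ have the same views in $F$ and $G$. So in the last round of $G$ they see each other, and hence lie in one block. Their views also show that they see no other winner. Thus $B(G)=B$. The added agents depend only on $F|B=G|B$, so $\Gamma(G)=\Gamma(F)$.
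\end{proof}

We can now put the two bounds together.

\begin{theorem}[Optimal Margin]\label{thm.main}
Let $|\A|\ge2n-1$ and $1\le d\le n/2$. The following are equivalent:\footnote{The bound $2n-1$ cannot be lowered. If $n<|\A|\le2n-2$, fix $n-1$ agents and let the living ones among them win. Lemma~\ref{lem.group} then gives margin $1$, even when $n$ is a prime power.}
\begin{itemize}
\item[(i)] Some $\phi\in\LL_x$ without predicates satisfies $\mathtt{PI}$ and $\mathtt{NI}$ on all simplicial models, and defines a group of margin $d$ on $\W^r_n$ for some $r$.
\item[(ii)] For some $r$ and some labeling of $\W^r_n$, some $\phi\in\LL_x$ satisfies $\mathtt{PI}$ on $\W^r_n$ and defines a group of margin $d$ there.
\item[(iii)] None of $n-d+1,\dots,n$ is a prime power.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), and suppose that $q\in(n-d,n]$ is a prime power. By Lemma~\ref{lem.pi}, Theorem~\ref{thm.lower} applies to $\Gamma_\phi$ with $n=(n-q)+q$. So the group has at least $q>n-d$ members at some facet, a contradiction.

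Assume (iii). Theorem~\ref{thm.protocol} and Lemma~\ref{lem.group}, with $k=n-d$, give a group of margin $d$ which knows its extension. By Proposition~\ref{prop.def}, some $\psi$ without predicates defines it. By Proposition~\ref{prop.core}, $\phi=\psi^\circ$ is as required in (i).
\end{proof}

Thus margins $1,2,3,4$ first become possible at $n=6,15,22,36$, respectively. The optimal margin is unbounded, since prime powers have density zero. We also get an exact threshold when the group only has to be non-empty and small.

\begin{corollary}\label{cor.threshold}
Fix $k\ge1$, and for each $n>k$ take $|\A|\ge2n-1$. Consider the statement that, for some $r$, some formula satisfying $\mathtt{NI}$ on $\W^r_n$ defines a group that always has between $1$ and $k$ members. The least $n>k$ for which it fails is the least prime power greater than $k$. The same holds with $\mathtt{PI}$ in place of $\mathtt{NI}$, and for the existence of a marking with between $1$ and $k$ winners in every facet.
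\end{corollary}

\begin{proof}
Let $q$ be this prime power, so $q\le2k$. For $k<n<q$, apply Theorems~\ref{thm.main} and~\ref{thm.protocol} with $d=n-k$. For $n=q$, apply Theorem~\ref{thm.lower} with $d=1$. It covers formulas by Lemma~\ref{lem.pi}, and it covers markings because the winners form a group that knows its members.
\end{proof}

\section{Conclusion}\label{sec.con}

We have constructed formulas with valid negative introspection whose groups stay arbitrarily far from both the empty group and the group of all living agents. On immediate snapshot complexes with $n$ living agents out of at least $2n-1$, the best distance is the gap between $n$ and the largest prime power not exceeding $n$. Giving up negative introspection for positive introspection does not increase it.

Several questions remain. If a group on these complexes only has to be non-empty and introspective, the best bound on its size lies between $(1/4-o(1))n$ and the largest prime power $\le n$. We have not determined it, and we do not know whether it is the same for the two principles. Our construction also gives no useful bound on the number of rounds or on the length of the formula. Finally, one may ask for the optimal margin when $|\A|<2n-1$, so that fewer agents are dead.

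\appendix
\section{Appendix}\label{sec.app}

\subsection{Proof of Proposition \ref{prop.def}}\label{app.def}

\begin{proof}
Fix an $n$-element set $I\subseteq\A$, and call a facet with color set $I$ an \emph{$I$-facet}. The sentence $\lambda_I=\top!(I)$ defines the set of $I$-facets. These facets form a subdivision of a simplex \cite{Ko12,HKR}. Consequently, for each $I$-facet $F$ and $a\in I$, at most one other $I$-facet contains $F|(I\setminus\{a\})$. We call it the \emph{$a$-neighbor} of $F$. Moreover, any two $I$-facets are joined by a path of neighbors.

Let $F_0$ be the $I$-facet in which every round consists of singletons in increasing order. It is defined by
\[
\delta_0=\lambda_I\wedge\bigwedge_{a,b\in I,\ a<b}\neg\K_{\{a\}}\lr{y:=b}\top .
\]
Indeed, in $F_0$ we can replace $b$ by a dead agent without changing the view of any $a<b$. Conversely, if $\delta_0$ holds and $a<b$, then $b$ does not occur in the view of $a$. So $b$ is in a strictly later block than $a$ in every round.

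Let $\Diamond_a\alpha=\neg\K_{I\setminus\{a\}}\neg(\lambda_I\wedge\alpha)$. At an $I$-facet, this says that $\alpha$ holds there or at the $a$-neighbor. For a word $w=a_1\cdots a_j$ over $I$, let $\Diamond_w=\Diamond_{a_1}\cdots\Diamond_{a_j}$. Given an $I$-facet $F$, let $w$ be the sequence of colors along a shortest path from $F$ to $F_0$, and put
\[
\delta_F=\lambda_I\wedge\Diamond_w\delta_0\wedge\bigwedge_{|w'|<|w|}\neg\Diamond_{w'}\delta_0 .
\]
This holds at $F$. If it holds at $G$, there is a walk from $G$ to $F_0$ which follows $w$ and may stay in place at some steps. By the last conjunct, it never stays in place. Following $w$ backwards from $F_0$ and using the uniqueness of neighbors, we get $G=F$. So $\delta_F$ defines $F$. As the model is finite, every set of facets is definable.

For a vertex $v$, let $\nu_v(x)=\bigwedge_{G\ni v}\neg\K_{\{x\}}\neg\delta_G$, where $G$ ranges over facets. Suppose that $v,v'\in F$ and that $x$ denotes $\chi(v')$. Then $\nu_v(x)$ holds at $F$ iff every facet containing $v$ contains $v'$. By Lemma~\ref{lem.ridge}, this means $v'=v$. Hence any group $\Gamma$ is defined by
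\[
\bigvee_F\Bigl(\delta_F\wedge\bigvee_{v\in F_\Gamma}\nu_v(x)\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}\label{app.lower}

For $e\in\Ex(I)$ with $b$ blocks in total over all rounds, let $\sgn(e)=(-1)^{r|I|-b}$.

\begin{lemma}\label{lem.sign}
For $J\subseteq I$ and any integer-valued function $g$ on sets of views,
\[
\sum_{e\in\Ex(I)}\sgn(e)\,g(F_e|J)=\sum_{e\in\Ex(J)}\sgn(e)\,g(F_e).
\]
\end{lemma}

\begin{proof}
Let $a\in I\setminus J$. The $a$-flip reverses the sign and preserves $F_e|J$, so the executions in which $a$ is not hidden cancel in pairs. Deleting $a$ is a bijection from the remaining executions to $\Ex(I\setminus\{a\})$, and it preserves the sign and $F_e|J$. Now use induction on $|I\setminus J|$.
\end{proof}

Let $\Gamma$ be as in the theorem. Call a set of vertices \emph{free} if it includes no $F_\Gamma$ with $F$ a facet.

\begin{lemma}[Extension]\label{lem.ext}
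Let $q$ be a power of a prime $p$ such that $|\Gamma(F)|<q$ for all facets $F$. Let $e_0\in\Ex(I_0)$, where $|I_0|+q\le n$ and $F_{e_0}$ is free. Then there is an execution $e_1$ of a set of $|I_0|+q$ agents such that $F_{e_1}$ is free.
\end{lemma}

\begin{proof}
Since $|\A|-|I_0|\ge2n-1-|I_0|\ge2q-1$, we can choose $R\subseteq\A\setminus I_0$ with $|R|=2q-1$. Let $I\subseteq R$, $|I|\le q$ and $e\in\Ex(I)$. Write $e_0e$ for the execution that lists, in each round, the blocks of $e_0$ and then those of $e$. By induction on rounds, the agents in $I_0$ keep their views. Likewise, an agent with view $v$ in $e$ has a view $\hat v$ in $e_0e$ that depends only on $v$ and $e_0$.

For a subset $\tau$ of any such $F_e$, write $\hat\tau=\{\hat v\mid v\in\tau\}$. Let $z(\tau)=1$ if $F_{e_0}\cup\hat\tau$ is free, and $z(\tau)=0$ otherwise. Put
\[
f(\tau)=\sum_{\tau'\subseteq\tau}(-1)^{|\tau\setminus\tau'|}z(\tau'),
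\qquad\text{so that}\qquad
z(\tau)=\sum_{\tau'\subseteq\tau}f(\tau').
\]
Then $f(\emptyset)=1$. We claim that $f(\tau)=0$ when $|\tau|=q$. Take a facet $G\supseteq F_{e_0}\cup\hat\tau$. Since $\Gamma$ knows its members, every $F_\Gamma\subseteq G$ is included in $G_\Gamma$. Since $|G_\Gamma|<q$, there is $v\in\tau$ with $\hat v\notin G_\Gamma$. So $z(\tau')=z(\tau'\cup\{v\})$ for all $\tau'\subseteq\tau$, and the terms of $f(\tau)$ cancel.

For $J\subseteq R$ with $|J|\le q$, let $c_J=\sum_{e\in\Ex(J)}\sgn(e)f(F_e)$. Thus $c_\emptyset=1$, and $c_J=0$ if $|J|=q$. By Lemma~\ref{lem.sign},
\[
\sum_{\substack{I\subseteq R\\|I|=q}}\ \sum_{e\in\Ex(I)}\sgn(e)\,z(F_e)
=\sum_{\substack{I\subseteq R\\|I|=q}}\ \sum_{J\subseteq I}c_J
=\sum_{\substack{J\subseteq R\\|J|<q}}\binom{2q-1-|J|}{q-1}c_J .
\]
By Lucas's theorem, $\binom{2q-1-j}{q-1}$ is congruent modulo $p$ to $1$ for $j=0$, and to $0$ for $0<j<q$. So the sum is $1$ modulo $p$. Hence $z(F_e)=1$ for some $e$ in the sum, and we take $e_1=e_0e$.
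\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Suppose that $|\Gamma(F)|<\min_jq_j$ for all facets $F$. For any execution $e$ of $i$ agents, $F_e$ is free, since $i<d$. Applying Lemma~\ref{lem.ext} with $q_1,\dots,q_s$ in turn, we obtain a free facet $F$. This contradicts $F_\Gamma\subseteq F$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.map}}\label{app.map}

Throughout, $n=k+d$ with $k,d\ge1$, and there is no prime power in $(k,n]$. We start from a symmetric map $t^*:H\to\Delta$. Each set $J\subseteq[n]$ of a suitable size gives a non-symmetric way to move $t^*$ into $T$. We multiply these homotopies in a free group, with exponents summing to $1$, and obtain an order-invariant one. Finally, a connectivity estimate lets us return from the free group to $T$.

The exponents come from the following lemma.

\begin{lemma}\label{lem.arith}
We have $k\ge4d$, and there are integers $c_j$, for $2d<j\le k$, such that $\sum_jc_j\binom nj=1$.
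\end{lemma}

\begin{proof}
For $k\ge25$, there is a prime in $(k,6k/5]$ by \cite{Nag}, so $d<k/5$. For $k<25$, the integers in $(k,n]$ lie within one of $\{6\}$, $\{10\}$, $\{12\}$, $\{14,15\}$, $\{18\}$, $\{20,21,22\}$ and $\{24\}$. In each case $k\ge4d$.

Let $p$ be any prime. Write $n$ as a non-increasing sum of terms $p^e$ with $e\ge0$, repeating each term according to the base-$p$ digits of $n$. By hypothesis, the first term is at most $k$. Let $j$ be the last partial sum that is at most $k$. The next term is at most $j$, so $2j>k\ge4d$. By Lucas's theorem, $p\nmid\binom nj$. Hence the numbers $\binom nj$ with $2d<j\le k$ have greatest common divisor $1$.
\end{proof}

Let $\mathcal J=\{J\subseteq[n]\mid2d<|J|\le k\}$. For a non-empty closed face $C$ of the polytope $H$, including $H$ itself, let $E(C)$ and $L(C)$ be the sets of coordinates that are identically $1$ and identically $0$ on $C$, respectively. Put $\supp C=[n]\setminus L(C)$, and
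\[
\Delta_C=\{y\in\Delta\mid y\text{ vanishes on }E(C)\text{ and is constant on }L(C)\},\qquad T_C=\Delta_C\cap T.
\]
The set $\Delta_C$ is a simplex. Its vertices are the unit vectors indexed by $[n]\setminus(E(C)\cup L(C))$, together with the uniform distribution on $L(C)$ if $L(C)\neq\emptyset$. The set $T_C$ is a subcomplex of this simplex, and it contains all the vertices because $|L(C)|\le k$. If $C'\subseteq C$, then $\Delta_{C'}\subseteq\Delta_C$.

\begin{lemma}\label{lem.maps}
There are continuous maps $t^*:H\to\Delta$ and $t^J:H\to T$, for $J\in\mathcal J$, such that:
\begin{itemize}
\item[(a)] each of them sends every face $C$ into $\Delta_C$;
\item[(b)] $t^*(\pi\xi)=\pi t^*(\xi)$ and $t^{\pi J}(\pi\xi)=\pi t^J(\xi)$ for all $\pi\in\Sym_n$;
\item[(c)] if $J\not\subseteq\supp\xi$, then $t^J(\xi)=t^*(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $w^+=\max(w,0)$. Let $\varepsilon=1/(k+1)$ and $u_i=(\varepsilon-\xi_i)^+$. At most $k$ of the $u_i$ are positive, since otherwise $\sum_i\xi_i<1+(n-k-1)=d$. Let $\mu=\min_i\xi_i$ and $\mu_J=\min_{i\in J}\xi_i$, and define
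\[
u^*_i=u_i+\mu(1-\xi_i),\qquad
u^J_i=\begin{cases}
u_i+(\mu_J-\varepsilon/2)^+(1-\xi_i)&\text{if }i\in J,\\
(1-2\mu_J/\varepsilon)^+\,u_i&\text{if }i\notin J.
\end{cases}
\]
The vector $u^*$ is non-zero: if $\mu=0$ then $u\ne0$, and otherwise we use that some $\xi_i<1$.

If $\mu_J\le\varepsilon/2$, then $\supp u^J\subseteq\supp u$, and $u^J_i>0$ for an $i\in J$ with $\xi_i=\mu_J$. If $\mu_J>\varepsilon/2$, then $\supp u^J\subseteq J$, and $u^J_i>0$ for an $i\in J$ with $\xi_i<1$, which exists because $|J|>d$. In both cases $1\le|\supp u^J|\le k$.

Let $t^*$ and $t^J$ be $u^*$ and $u^J$ divided by their coordinate sums. Property (b) is clear. If $J\not\subseteq\supp\xi$, then $\mu=\mu_J=0$ and $u^*=u^J=u$, which gives (c). For (a), both vectors vanish where $\xi_i=1$, and $u^*$ is constant on the zero coordinates of $\xi$. So is $u^J$, because either all these coordinates lie outside $J$, or $u^J=u^*$.
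\end{proof}

Next, we introduce the group in which homotopies will be multiplied. View the barycentric subdivision of $\Delta$ as the nerve of the poset of non-empty subsets of $[n]$. Then $T$, $\Delta_C$ and $T_C$ are simplicial subsets, and $\Delta_C/T_C\subseteq\Delta/T$ are pointed simplicial sets. Let $\GG$ be the geometric realization of the free simplicial group on $\Delta/T$, with the base point identified with the identity $1$. This is a countable CW complex and a topological group, and $\Sym_n$ acts on it by automorphisms. The generators give an equivariant map $\iota:\Delta\to\GG$ with $\iota(T)=\{1\}$. In the same way, $\Delta_C/T_C$ gives a subgroup $\GG_C\supseteq\iota(\Delta_C)$. Put
\[
Z_C=\{(y,\gamma)\mid y\in\Delta_C\text{ and }\gamma\text{ is a path in }\GG_C\text{ from }\iota(y)\text{ to }1\},\qquad Z=Z_H .
\]
Using constant paths, we regard $T_C$ as a subspace of $Z_C$.

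We use three standard theorems.
\begin{itemize}
\item[(T1)] If a CW pair $(X,X')$ is $a$-connected and $X'$ is $b$-connected, with $a,b\ge0$, then $\pi_i(X,X')\to\pi_i(X/X')$ is bijective for $i\le a+b$ and surjective for $i=a+b+1$ \cite[Proposition~4.28]{Hat}.
\item[(T2)] If a CW complex $Y$ is $(m-1)$-connected, then the suspension map $\pi_i(Y)\to\pi_{i+1}(\Sigma Y)$ is bijective for $i\le2m-2$ \cite[Corollary~4.24]{Hat}.
\item[(T3)] For a connected pointed simplicial set $Y$, the realization of the free simplicial group on $Y$, with base point $1$, is weakly equivalent to $\Omega\Sigma|Y|$. The inclusion of the generators induces the suspension map on homotopy groups \cite{Mil}.
\end{itemize}

\begin{lemma}\label{lem.conn}
If $|\supp C|>2d$, then the pair $(Z_C,T_C)$ is $(\dim C)$-connected.
\end{lemma}

\begin{proof}
Let $s=|\supp C|$, so that $\dim C\le s-1$. If $s<n$, put $m=k-|L(C)|+1=s-d+1$. If $s=n$, put $m=k$. In both cases, every face of the simplex $\Delta_C$ with at most $m$ vertices lies in $T$. Also,
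\[
m\ge3\qquad\text{and}\qquad s-1\le2m-3 .
\]
These inequalities follow from $s>2d$ in the first case, and from $k\ge4d$ in the second.

Since $T_C$ contains the $(m-1)$-skeleton of $\Delta_C$, it is $(m-2)$-connected. For the same reason, $(\Delta_C,T_C)$ and $\Delta_C/T_C$ are $(m-1)$-connected. The space $Z_C$ is the homotopy fiber of $\iota:\Delta_C\to\GG_C$, and $\Delta_C$ is contractible. So the inclusion $T_C\to Z_C$ induces the composite
\[
\pi_i(T_C)\cong\pi_{i+1}(\Delta_C,T_C)\longrightarrow\pi_{i+1}(\Delta_C/T_C)\longrightarrow\pi_{i+1}(\GG_C)\cong\pi_i(Z_C).
\]
By (T1), the first arrow is bijective for $i\le2m-4$ and surjective for $i=2m-3$. By (T2) and (T3), the second arrow is bijective for $i\le2m-3$. Thus $(Z_C,T_C)$ is $(2m-3)$-connected.
\end{proof}

\begin{lemma}[Product]\label{lem.prod}
There is a continuous order-invariant map $\zeta:H\to Z$ such that $\zeta(C)\subseteq Z_C$ for every face $C$, and $\zeta(C)\subseteq T_C$ whenever $|\supp C|\le2d$.
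\end{lemma}

\begin{proof}
For $J\in\mathcal J$ and $\lambda\in[0,1]$, let
\[
h^J(\xi,\lambda)=\iota\bigl((1-\lambda)t^*(\xi)+\lambda t^J(\xi)\bigr).
\]
For fixed $\xi$, this is a path from $\iota(t^*(\xi))$ to $1$. By Lemma~\ref{lem.maps}(a), it stays in $\GG_C$ when $\xi\in C$. By Lemma~\ref{lem.maps}(c), it is constantly $1$ when $J\not\subseteq\supp\xi$.

Order $\mathcal J$ first by size and then lexicographically. With the integers of Lemma~\ref{lem.arith}, form the product in this order:
\[
h(\xi,\lambda)=\prod_{J\in\mathcal J}h^J(\xi,\lambda)^{c_{|J|}} .
\]
Then $h(\xi,1)=1$. At $\lambda=0$, all factors are powers of $\iota(t^*(\xi))$, and the exponents sum to $\sum_jc_j\binom nj=1$. Hence $h(\xi,0)=\iota(t^*(\xi))$. So $\zeta(\xi)=(t^*(\xi),h(\xi,\cdot))$ is a continuous map sending each $C$ into $Z_C$. If $|\supp\xi|\le2d$, then no $J\in\mathcal J$ is included in $\supp\xi$. In that case $t^*(\xi)\in T$ and $h(\xi,\cdot)$ is constantly $1$.

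Now let $\pi$ be increasing on $\supp\xi$. Only subsets of $\supp\xi$ contribute to $h(\xi,\lambda)$, and only subsets of $\supp\pi\xi$ contribute to $h(\pi\xi,\lambda)$. The bijection $J\mapsto\pi J$ between these two families preserves sizes and the order of the factors. By Lemma~\ref{lem.maps}(b), $h^{\pi J}(\pi\xi,\lambda)=\pi h^J(\xi,\lambda)$. Therefore $\zeta(\pi\xi)=\pi\zeta(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.map}]
We construct a homotopy $\Phi:H\times[0,1]\to Z$ starting at $\zeta$, order-invariant at each time, such that for every face $C$,
\[
\Phi(C\times[0,1])\subseteq Z_C\qquad\text{and}\qquad\Phi(C\times\{1\})\subseteq T_C .
\]
The faces with $|\supp C|\le2d$ form a subcomplex that contains all vertices. On it, take the constant homotopy. We treat the other faces by induction on dimension.

Call $C$ and $\pi C$ \emph{equivalent} if $\pi$ is increasing on $\supp C$. This is an equivalence relation. In the current dimension, choose one face $C$ from each remaining class. The map $\Phi$ is already given on
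\[
(C\times\{0\})\cup(\partial C\times[0,1]).
\]
This is a disk of dimension $\dim C$. It is mapped into $Z_C$, and its boundary $\partial C\times\{1\}$ is mapped into $T_C$. By Lemma~\ref{lem.conn}, the disk can be deformed within $Z_C$ into $T_C$, keeping its boundary fixed. This extends $\Phi$ to $C\times[0,1]$ as required.

On an equivalent face $\pi C$, put $\Phi(\pi\xi,\lambda)=\pi\Phi(\xi,\lambda)$ for $\xi\in C$. Since $\pi$ is increasing on the support of every point of $C$, this agrees with the values already defined on the boundary and at time $0$. It is also independent of the choice of $\pi$. Indeed, suppose that $\pi'$ is increasing on $\supp C$ and $\pi'C=\pi C$. Then $\pi'$ and $\pi$ agree on $\supp C$, so $\pi^{-1}\pi'$ only permutes $L(C)$. Such a permutation fixes $C$ and $\Delta_C$ pointwise, and hence also $\GG_C$ and $Z_C$. The extension is therefore well defined and order-invariant, which completes the induction.

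Let $t=\Phi(\cdot,1)$. It is continuous and order-invariant, and $t(C)\subseteq T_C$ for every face $C$. If $\xi_i=1$, then $\xi$ lies in a face $C$ with $i\in E(C)$, so $t_i(\xi)=0$.
\end{proof}

\end{document}
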